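# Group-Wise Error Rates of Gradient Descent under Spurious Correlation, at Every Level of Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Lompo and Kenfack state that gradient descent reduces the error of a group of proportion $\varepsilon$ at rate $1/(\varepsilon t)$. Their proof treats one planar distribution, a fixed $\varepsilon$, and step sizes $O(\ln t/t)$. We determine the group errors of a linear softmax classifier for all bounded separable distributions, in any dimension, with any initialization and any bounded step sizes. The proportion $\varepsilon$ may vary arbitrarily with the cumulative step size $T$. At $T=\varepsilon^{-a}$, for all but countably many $a>1$, the two errors are $(\kappa_0(a)+o(1))/T$ and $(\kappa_1(a)+o(1))/(\varepsilon T)$. The constants are given by a subgradient flow and can differ from those obtained at fixed $\varepsilon$. For fixed $\varepsilon$, we characterize the geometries that guarantee the inverse-proportion law. We also show that moment assumptions cannot replace boundedness.

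## 1 Problem Statement

A sample $(\mathbf x,y)$ has features $\mathbf x=(\mathbf r,\mathbf s)\in\mathbb R^d$, split into a relevant and a spurious part, and a label $y\in\{-1,1\}$. It belongs to the *majority group* (index $0$) with probability $\varepsilon_0=1-\varepsilon$, and to the *minority group* (index $1$) with probability $\varepsilon_1=\varepsilon\in(0,1/2]$. Let $\mu_i$ be the law of $z=y\mathbf x$ in group $i$. It may be empirical or continuous.

The classifier applies a softmax to the logits $\langle\theta_{-1},\mathbf x\rangle$ and $\langle\theta_1,\mathbf x\rangle$. With $w=\theta_1-\theta_{-1}$ and $\sigma(u)=1/(1+e^{-u})$, the error and the loss of group $i$ are
$$\mathcal E_i(w)=\mathbb E_{\mu_i}[1-p_y]=\mathbb E_{\mu_i}\sigma(-\langle w,z\rangle),\qquad L_i(w)=\mathbb E_{\mu_i}\ln(1+e^{-\langle w,z\rangle}).$$
Put $G_i=-\nabla L_i$. The symbols $\mathcal E,L,G$ without an index denote the sums weighted by $\varepsilon_0,\varepsilon_1$. Gradient descent on $\theta$ with step sizes $h_t$ reads
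$$w_{t+1}=w_t+\eta_tG(w_t),\qquad \eta_t=2h_t,\qquad T_t:=\sum_{k<t}\eta_k.\tag{1}$$

Theorem 1.1 of Lompo and Kenfack asserts that $\mathcal E_i(w_t)\propto1/(\varepsilon_it)$ for symmetric distributions with a finite second moment. The case for which they give a proof, their Theorem 1.3, has $\mathbf s=\pm\mathbf r\in\mathbb R$, a log-uniform law for $|\mathbf r|$, a special initialization, and $h=O(\ln t/t)$. We remove these restrictions. We also let $\varepsilon$ vary, because a limit taken at fixed $\varepsilon$ does not tell us when a rare group starts to obey the law.

Let $K_i$ be the convex hull of the support of $\mu_i$, and let $K=\operatorname{conv}(K_0\cup K_1)$.

**Assumption 1.1.** The supports lie in the ball of radius $R$ about the origin, and $0\notin K$. The step sizes satisfy $0<\eta_t\le\bar\eta$ and $\sum_t\eta_t=\infty$. The bound $\bar\eta$ and the initialization $w_0$ are arbitrary.

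Let $p_*$ and $p_{\rm maj}$ be the points of least norm in $K$ and $K_0$. Their norms $\gamma$ and $\gamma_{\rm maj}$ are the margins of the whole distribution and of the majority. The corresponding max-margin classifiers are $w_*=p_*/\gamma^2$ and $w_{\rm maj}=p_{\rm maj}/\gamma_{\rm maj}^2$. Define
$$m_i(w)=\min_{z\in K_i}\langle w,z\rangle,\qquad F_i(w)=\{z\in K_i:\langle w,z\rangle=m_i(w)\},\qquad\Lambda=\ln(1/\varepsilon).$$

The rates are expressed through two curves that depend only on $\mu_0$ and $\mu_1$. The *flow* of a convex function $f$ is the solution of $Y'\in-\partial f(Y)$. Its standard properties are recalled in Appendix B, and primes denote right derivatives.

*The curve $V$.* Let $H(v)=\mathbb E_{\mu_1}(-\langle v,z\rangle)_+$. Let $f_H$ equal $H$ on $\{m_0\ge1\}$ and $+\infty$ elsewhere, and let $V$ be the flow of $f_H$ from $w_{\rm maj}$. The minimizers of $f_H$ form the set $\{M\ge1\}$, where
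$$M=\min(m_0,\ m_1+1).$$
This set contains $w_*$. Since $M(w_{\rm maj})\le1$ and the flow stops on reaching a minimizer, $V$ has a limit $V(\infty)$ with $M(V(\infty))=1$.

*The curve $W$.* The superdifferential $\partial M(x)$ is the convex hull of the faces $F_i(x)$ of the groups that attain the minimum defining $M(x)$. It lies in $K$. Hence $M$ increases at a rate in $[\gamma^2,R^2]$ along the flow of $-M$ from $V(\infty)$. For $a\ge1$, let $W(a)$ be the point of this flow at which $M=a$. Let $p(a)$ be the velocity there, which is the point of least norm in $\partial M(W(a))$. Set
$$\lambda(a)=a-\langle p(a),W(a)\rangle,\qquad\kappa_0(a)=\frac{1-\lambda(a)}{|p(a)|^2},\qquad\kappa_1(a)=\frac{\lambda(a)}{|p(a)|^2}.\tag{2}$$

The functions $|V'|$ and $|p|$ are nonincreasing, so each has at most countably many discontinuities. Finally, define the nonempty compact interval
$$J=\{\lambda\in[0,1]:p_*\in(1-\lambda)K_0+\lambda K_1\}.$$

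**Theorem 1.2.** *Fix $\mu_0,\mu_1,w_0,\bar\eta$ as in Assumption 1.1. Consider a sequence of runs in which $\varepsilon$, the step sizes and the last step $t$ may all vary. Suppose that $T=T_t\to\infty$ and $\ln T/\Lambda\to a\in[0,\infty]$. If $a=1$, suppose also that $\varepsilon T/\Lambda\to\tau\in[0,\infty]$. Then $w_t/\ln T$ converges to a vector $\hat w$, and the errors $\mathcal E_i=\mathcal E_i(w_t)$ satisfy*
$$\mathcal E_i=T^{-m_i(\hat w)_++o(1)}.\tag{3}$$
*More precisely:*

*(i) If $a<1$, then $\hat w=w_{\rm maj}$ and $T\mathcal E_0\to\gamma_{\rm maj}^{-2}$.*

*(ii) If $a=1$, then $\hat w=V(\tau)$. Every limit point of $\mathcal E_1$ lies between $\mu_1(\langle\hat w,z\rangle<0)$ and $\mu_1(\langle\hat w,z\rangle\le0)$. If $0<\tau<\infty$ and $|V'|$ is continuous at $\tau$, then*
$$\mathcal E_0/\varepsilon\to\langle V(\tau),V'(\tau)\rangle+H(V(\tau)).$$

*(iii) If $1<a<\infty$, then $\hat w=W(a)/a$. If $|p|$ is continuous at $a$, then*
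$$\mathcal E_0=\frac{\kappa_0(a)+o(1)}{(1-\varepsilon)T},\qquad\mathcal E_1=\frac{\kappa_1(a)+o(1)}{\varepsilon T}.\tag{4}$$

*(iv) If $a=\infty$, which includes fixed $\varepsilon$, then $\hat w=w_*$ and $T(\varepsilon_0\mathcal E_0+\varepsilon_1\mathcal E_1)\to\gamma^{-2}$. Every limit point of $\gamma^2\varepsilon T\mathcal E_1$ lies in $J$.*

Every sequence with $T\to\infty$ has a subsequence covered by one of these cases. No symmetry, density or general-position hypothesis is needed. Where a limiting constant vanishes or none is stated, (3) still gives the exponent, but we do not claim an exact equivalent.

For fixed $\varepsilon$, the interval $J$ decides whether the inverse-proportion law is guaranteed.

**Theorem 1.3.** *Fix $K_0$, $K_1$, the initialization and the step sizes as in Assumption 1.1. The following are equivalent.*

*(A) For every pair of laws with hulls $K_0,K_1$, there are $\kappa_0,\kappa_1>0$ such that $\mathcal E_i(w_t)\sim\kappa_i/(\varepsilon_iT_t)$ for $i=0,1$ and every fixed $\varepsilon\in(0,1/2]$.*

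*(B) $J=\{\lambda\}$ for some $\lambda\in(0,1)$.*

*In that case $\kappa_0=(1-\lambda)/\gamma^2$ and $\kappa_1=\lambda/\gamma^2$.*

**Remark 1.4 (Earlier work).** For a fixed generic finite dataset, the $1/t$ decay on support vectors, with constants given by the dual variables, goes back to Soudry et al. (2018). Ji and Telgarsky (2021) and Hirai and Sakabe (2024) prove convergence of suitably normalized gradients to a point of least norm. Part (iv) extends these facts. Nagarajan et al. (2021) bound the effect of imbalance on the spurious weight, and Bachoc et al. (2025) give lower bounds on the extra training that a minority needs. Xiao and Jia (2026) use the flow of the negative minimum margin to describe gradient descent on finite data from a large initialization. Our curve $W$ is of the same kind, but its large parameter comes from the imbalance, which shifts the margin of one group. The main contributions here are the group-wise constants in the joint limit, particularly (4), and Theorem 1.3.

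### Simplified Statement

Let $c=m_1(w_{\rm maj})$ be the margin that the majority's classifier achieves on the minority. When $c\ge0$, this one number determines when the minority starts to obey the $1/(\varepsilon T)$ law.

**Corollary 1.5.** *If $c\ge0$, then as $T\to\infty$, uniformly in $\varepsilon$ and the step sizes,*
$$\mathcal E_1=T^{o(1)}\min\{T^{-c},\ 1/(\varepsilon T)\}.$$
*If $0\le c<1$ and $\delta>0$, then $\varepsilon T\mathcal E_1$ lies between two positive constants independent of $\varepsilon$, whenever $T$ is large enough and $T\ge\varepsilon^{-1/(1-c)-\delta}$.*

The first formula shows that the exponent $1/(1-c)$ cannot be lowered. The model of Lompo and Kenfack has $c=0$, and for it we obtain the following.

**Corollary 1.6.** *Let $d=2$ and $y=\operatorname{sign}(\mathbf r)$, with $\mathbf s=\mathbf r$ in the majority and $\mathbf s=-\mathbf r$ in the minority. Suppose that in each group the support of $|\mathbf r|$ is bounded and has minimum $\alpha>0$. For any initialization, any $\delta>0$ and a constant step size $h$,*
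$$\mathcal E_i(w_t)=\frac{1+o(1)}{4\alpha^2\varepsilon_iht}\qquad\text{as }ht\to\infty,$$
*uniformly over bounded $h$ and over all $\varepsilon$ with $ht\ge\varepsilon^{-1-\delta}$.*

## 2 Proof of Statement

Throughout, $C$ denotes a constant that depends only on $\mu_0,\mu_1,w_0,\bar\eta$ and may change from line to line.

### 2.1 Estimates Uniform in the Imbalance

We have $\langle w_*,z\rangle\ge1$ on $K$, and $\ln\sigma$ is $1$-Lipschitz. The definitions therefore give
$$\begin{gathered}\langle G,w_*\rangle\ge\mathcal E,\qquad\gamma\mathcal E\le|G|\le R\mathcal E,\qquad\mathcal E\le\min(1,L),\\0\preceq\nabla^2L\preceq R^2\mathcal E I,\qquad\mathcal E(w+v)\le e^{R|v|}\mathcal E(w).\end{gathered}\tag{5}$$
Define also
$$Z_i(w)=\mathbb E_{\mu_i}e^{-\langle w,z\rangle},\qquad P_i=-\nabla\ln Z_i\in K_i,$$
and note that $\mathcal E_i\le L_i\le Z_i\le e^{-m_i}$.

The first lemma uses the shifted comparator of Wu et al. (2024).

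**Lemma 2.1.** *Let $b=\bar\eta R^2w_*/2$. For all $v\in\mathbb R^d$ and $j\le t$,*
$$|w_t-b-v|^2+2\sum_{j\le k<t}\eta_kL(w_k)\le|w_j-b-v|^2+2(T_t-T_j)L(v).\tag{6}$$

*Proof.* Write $G=G(w_k)$. Step $k$ changes $|w_k-b-v|^2$ by
$$2\eta_k\langle G,w_k-v\rangle-2\eta_k\langle G,b\rangle+\eta_k^2|G|^2.$$
The first term is at most $2\eta_k(L(v)-L(w_k))$ by convexity. By (5), the other two sum to at most $\eta_kR^2(\eta_k\mathcal E^2-\bar\eta\mathcal E)\le0$. Sum over $k$. $\square$

**Proposition 2.2.** *Whenever $T_t\ge C$, we have $|G(w_{t+1})|\le|G(w_t)|$ and*
$$|w_t|\le C\ln T_t,\qquad\frac1{CT_t}\le\mathcal E(w_t)\le\frac{C\ln T_t}{T_t},\tag{7}$$
$$\big(1-\bar\eta R^2\mathcal E(w_t)\big)\eta_t|G(w_t)|^2\le L(w_t)-L(w_{t+1})\le\eta_t|G(w_t)|^2.\tag{8}$$

*Proof.* Write $T=T_t$.

**Step 1: Reaching a small loss.** Apply (6) with $j=0$ and $v=(\ln T)w_*$, for which $L(v)\le1/T$. This gives $|w_t|\le C\ln T$. It also gives an index $k<t$ with $L(w_k)\le C\ln^2T/T$.

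**Step 2: Monotonicity.** Suppose that $\bar\eta R^2L(w_k)\le1/2$. By (5), on the segment $[w_k,w_{k+1}]$,
$$0\preceq\nabla^2L\preceq2R^2\mathcal E(w_k)I\preceq I/\bar\eta.$$
Taylor's formula gives (8) at step $k$, with a prefactor of at least $1/2$. Moreover $G(w_{k+1})=(I-\eta_kA)G(w_k)$, where $A$ is the average Hessian on the segment, so $|G|$ does not increase. The loss decreases, and thus the supposition persists. By Step 1, these conclusions hold whenever $T\ge C$, and then $L(w_t)\le C\ln^2T/T$.

**Step 3: Bounds on the error.** Let $j$ be the first index with $T_j\ge T/2$. For large $T$, summing (8) from $j$ to $t-1$ gives
$$(T/8)|G(w_t)|^2\le L(w_j)\le C\ln^2T/T.$$
The upper bound in (7) follows from $\gamma\mathcal E\le|G|$. For the lower bound, (5) gives, at every step,
$$\frac1{\mathcal E(w_{k+1})}-\frac1{\mathcal E(w_k)}\le\frac{e^{\eta_kR^2\mathcal E(w_k)}-1}{\mathcal E(w_k)}\le C\eta_k.$$
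Sum over $k$ and use $\mathcal E(w_0)\ge\sigma(-R|w_0|)$. $\square$

Two consequences will be used repeatedly. Fix $B$ and let $S\to\infty$. By (7) and Lemma A.1, there is $0\le\omega=o(S)$ such that
$$m_i(w_k)_+\ge\ln(\varepsilon_iT_k)-\omega\qquad\text{whenever }C\le T_k\le e^{BS}.\tag{9}$$
Next, $e^{-u}(1-e^{-u})\le\sigma(-u)\le e^{-u}$. Hence, at any point where $m_i\ge m\ge0$,
$$\mathcal E_i=Z_i\big(1+O(e^{-m})\big),\qquad G_i=Z_i\big(P_i+O(e^{-m})\big).\tag{10}$$

### 2.2 Learning Dynamics before the Minority Is Fitted

**Proposition 2.3.** *Along any sequence of runs with $T\to\infty$,*
$$\limsup|w_t/\ln T-w_{\rm maj}|^2\le C\limsup\varepsilon T/\ln T.$$

*Proof.* Put $S=\ln T$ and fix an integer $N\ge1$. Let $t_0=0$, and for $1\le k\le N$ let $t_k$ be the first index with $T_{t_k}\ge T^{k/N}$. Thus $t_N=t$. Set
$$\Delta_k=(w_{t_k}-b)/S-(k/N)w_{\rm maj}.$$
The vector $v=\frac{k+1}NSw_{\rm maj}$ satisfies $L(v)\le T^{-(k+1)/N}+C\varepsilon S$. Applying (6) between $t_k$ and $t_{k+1}$ gives
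$$|\Delta_{k+1}|^2\le|\Delta_k-w_{\rm maj}/N|^2+C\varepsilon(T_{t_{k+1}}-T_{t_k})/S+o(1).$$
We have $\Delta_0\to0$. For $k\ge1$, (9) gives $\langle w_{t_k},p_{\rm maj}\rangle\ge m_0(w_{t_k})\ge kS/N-o(S)$. In both cases $\langle\Delta_k,w_{\rm maj}\rangle\ge-o(1)$. Expanding the square and summing over $k$,
$$|\Delta_N|^2\le|w_{\rm maj}|^2/N+C\varepsilon T/S+o(1).$$
Take the upper limit, and then let $N\to\infty$. $\square$

**Proposition 2.4.** *Part (ii) of Theorem 1.2 holds.*

*Proof.* Here $\varepsilon\to0$ and $\ln T\sim\Lambda$. Proposition 2.3 gives $\hat w=V(0)$ when $\tau=0$. In Steps 1–3 we assume $0<\tau<\infty$.

**Step 1: Rescaling.** Fix $\tau_0\in(0,\tau)$ and put
$$u_k=\varepsilon T_k/\Lambda,\qquad x_k=w_k/\Lambda,\qquad v_k=G(w_k)/\varepsilon.$$
Let $j$ be the first index with $u_j\ge\tau_0$. For $j\le k\le t$, (7) bounds $x_k$, $v_k$ and $\mathcal E_0(w_k)/\varepsilon$, and (9) gives $m_0(x_k)\ge1-o(1)$. We check the hypotheses of Lemma B.1 for $f_H$.

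For (a), let $(x_k,v_k)\to(x,v)$. Along a further subsequence,
$$\mathcal E_0(w_k)/\varepsilon\to\nu\ge0,\qquad P_0(w_k)\to z_0,\qquad G_1(w_k)\to g.$$
Then $m_0(x)\ge1$, Lemma A.1 gives $z_0\in F_0(x)$, and (10) gives $v=\nu z_0+g$. If $m_0(x)>1$, then $\mathcal E_0(w_k)=o(\varepsilon)$ and $\nu=0$. In every case, therefore, $\nu\langle z_0,x\rangle=\nu$. It follows that $\langle\nu z_0,x'-x\rangle\ge0$ whenever $m_0(x')\ge1$.

The convex function $L_1(\Lambda\,\cdot)/\Lambda$ is within $\ln2/\Lambda$ of $H$, and its gradient at $x_k$ is $-G_1(w_k)$. Hence $-g\in\partial H(x)$. Together these facts give $-v\in\partial f_H(x)$.

Hypothesis (b) is part of Proposition 2.2. For (c), (8) gives
$$\sum_{k\le n<l}(u_{n+1}-u_n)|v_n|^2=(1+o(1))\frac{L(w_k)-L(w_l)}{\varepsilon\Lambda}.$$
On this range $L_0\le Z_0=O(\varepsilon)$ by (10). Thus $L(w_k)/(\varepsilon\Lambda)=H(x_k)+o(1)$, which proves (c).

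**Step 2: Identifying the limit.** Let $x^0$ be a limit point of $x_j$. Proposition 2.3 gives $|x^0-w_{\rm maj}|\le C\sqrt{\tau_0}$. By Lemma B.1 and the nonexpansiveness of flows,
$$\limsup|x_t-V(\tau)|\le C\sqrt{\tau_0}+|V(\tau_0)-V(0)|.$$
Letting $\tau_0\to0$ proves $x_t\to V(\tau)$. The same result at time $\tau_0$ shows that $x_j\to V(\tau_0)$, so the flow in Lemma B.1 is $V$ itself.

**Step 3: The majority error.** If $|V'|$ is continuous at $\tau$, Lemma B.1 gives $v_t\to V'(\tau)$. Since $H$ is positively homogeneous, $-g\in\partial H(x)$ implies $\langle g,x\rangle=-H(x)$. Taking the inner product of $v=\nu z_0+g$ with $x=V(\tau)$ shows that every limit point $\nu$ equals $\langle V(\tau),V'(\tau)\rangle+H(V(\tau))$.

**Step 4: The case $\tau=\infty$.** Put $\delta=(\ln T/\Lambda-1)_+\to0$ and $v=\Lambda(V(\infty)+\delta w_*)$. Then $m_0(v)\ge(1+\delta)\Lambda$ and $m_1(v)\ge\delta\Lambda$, so $L(v)\le2/T$. Fix $\tau_1>0$ and apply (6) from the first index $j$ with $\varepsilon T_j/\Lambda\ge\tau_1$. By Step 2,
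$$\limsup|w_t/\Lambda-V(\infty)|\le|V(\tau_1)-V(\infty)|.$$
Now let $\tau_1\to\infty$.

Finally, for every $\tau$, the function $\sigma(-\langle w_t,z\rangle)$ tends to $1$ where $\langle\hat w,z\rangle<0$ and to $0$ where $\langle\hat w,z\rangle>0$. Bounded convergence gives the claim about $\mathcal E_1$. $\square$

### 2.3 Discrete and Continuous Dynamics at Large Margins

The other three cases are treated together, with the following notation.

| Case | $S$ | $Z$ | $\widehat M$ | $x^0$ |
|---|---|---|---|---|
| (i) | $\ln T$ | $\varepsilon_0Z_0$ | $m_0$ | $0$ |
| (iii) | $\Lambda$ | $\varepsilon_0Z_0+\varepsilon_1Z_1$ | $M$ | $V(\infty)$ |
| (iv) | $\ln T$ | $\varepsilon_0Z_0+\varepsilon_1Z_1$ | $\min(m_0,m_1)$ | $0$ |

Put $\Phi=-\ln Z$ and $P=\nabla\Phi$. Then $P$ and $-\nabla^2\Phi$ are the mean and the covariance of a probability measure on $K$. In particular $\gamma\le|P|\le R$ and $0\preceq-\nabla^2\Phi\preceq R^2I$. By Lemma A.1, $\Phi(S\,\cdot)/S\to\widehat M$ uniformly on bounded sets.

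Let $Y$ be the flow of $-\widehat M$ from $x^0$. Let $u>0$ be the unique time with $\widehat M(Y(u))=\lim\ln T/S$.

**Proposition 2.5.** *We have $w_t/S\to Y(u)$ and*
$$\limsup|P(w_t)|\le\lim_{u'\uparrow u}|Y'(u')|,\qquad R^{-2}-o(1)\le TZ(w_t)\le\gamma^{-2}+o(1).\tag{11}$$
*If $|Y'|$ is continuous at $u$, then $P(w_t)\to Y'(u)$ and $TZ(w_t)\to|Y'(u)|^{-2}$.*

*Proof.* **Step 1: Reduction to the exponential loss.** Take $\omega$ from (9), with $B>\lim\ln T/S$. Let $j$ be the first index such that $\varepsilon_iT_j\ge e^{\omega+\sqrt S}$ for every group $i$ that appears in $Z$.

In cases (i) and (iv), $\ln T_j=o(S)$, so $w_j/S\to0$ by (7). In case (iii), $\ln T_j\sim\Lambda$ and $\varepsilon T_j/\Lambda\to\infty$, so $w_j/S\to V(\infty)$ by Proposition 2.4. In all cases $w_j/S\to x^0$, and eventually $j<t$.

For $j\le k\le t$, (9) gives $m_i(w_k)\ge\sqrt S$ for each group in $Z$. In case (i), the omitted group contributes $O(\varepsilon)$ to $\mathcal E$ and $G$. By (7), its size relative to $\mathcal E(w_k)$ is $O(\varepsilon T)=O(e^{-\sqrt S})$. Hence (10) gives
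$$\mathcal E(w_k)=Z(w_k)(1+o(1)),\qquad G(w_k)=Z(w_k)\big(P(w_k)+O(e^{-\sqrt S})\big).\tag{12}$$
These estimates, and those below, are uniform in $k$. By (7), $Z(w_k)\to0$ and $\Phi(w_k)=\ln T_k+O(\ln S)$. With $\zeta_k=\eta_kZ(w_k)$, Taylor's formula gives
$$\Phi(w_{k+1})-\Phi(w_k)=\zeta_k\big(|P(w_k)|^2+o(1)\big).\tag{13}$$

**Step 2: Positions and velocities.** Put
$$u_k=\frac1S\sum_{j\le n<k}\zeta_n,\qquad x_k=\frac{w_k}S,\qquad v_k=\frac{G(w_k)}{Z(w_k)}.$$
By (13), $u_l-u_k$ is within constant factors of
$$(\Phi(w_l)-\Phi(w_k))/S=S^{-1}\ln(T_l/T_k)+o(1).\tag{14}$$
So $u_t$ is bounded, and bounded away from zero. We apply Lemma B.1 to $f=-\widehat M$, along any subsequence on which $u_t$ converges.

Hypothesis (a) follows by passing to the limit in the concavity inequality for $\Phi(S\,\cdot)/S$. Hypothesis (c) follows by summing (13). For (b), we use a perturbed form of the monotonicity observed by Ji and Telgarsky (2021). By (12), for some matrix $0\preceq A_k\preceq R^2I$,
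$$P(w_{k+1})=(I-\zeta_kA_k)P(w_k)+O(\zeta_ke^{-\sqrt S}).$$
Eventually $\|I-\zeta_kA_k\|\le1$, and the error terms sum to $O(Se^{-\sqrt S})=o(1)$. This proves (b).

Since $\widehat M(x_t)=\ln T/S+o(1)$, the lemma forces the limit of $u_t$ to be $u$. Its conclusions therefore hold along the whole sequence. They give the claims about $w_t$ and $P(w_t)$.

**Step 3: Returning to training time.** Exponentiating (13) yields
$$\frac1{Z(w_{k+1})}-\frac1{Z(w_k)}=\eta_k\big(|P(w_k)|^2+o(1)\big).$$
Let $j'$ be the first index with $T_{j'}\ge T/S$. Eventually $j'\ge j$, and $1/Z(w_{j'})=o(T)$ by (7) and (12). Summing from $j'$ to $t-1$ proves the second part of (11).

By (14), $u_{j'}\to u$. If $|Y'|$ is continuous at $u$, Lemma B.1 gives $P(w_k)\to Y'(u)$ for every choice of $k\in[j',t]$, hence uniformly on that range. The same sum now gives $1/Z(w_t)=T(|Y'(u)|^2+o(1))$. $\square$

### 2.4 Conclusion of the Proof

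*Proof of Theorem 1.2.* The point $p$ of least norm in a compact convex set minimizes $\langle p,\cdot\rangle$ on that set. Therefore $Y(u)=up_{\rm maj}$ in case (i), and $Y(u)=up_*$ in case (iv). Both flows have constant speed. In case (iii), $Y(u)=W(a)$ and $Y'(u)=p(a)$.

Proposition 2.5 and (12) now give $\hat w$ and the total error in these three cases, which completes (i). Part (ii) is Proposition 2.4, and (3) follows from Lemma A.1.

It remains to divide the total error between the groups in (iii) and (iv). At $w_t$, put $\pi=\varepsilon Z_1/Z$. By (10),
$$\varepsilon_0\mathcal E_0\sim(1-\pi)Z,\qquad\varepsilon_1\mathcal E_1\sim\pi Z,\qquad P=(1-\pi)P_0+\pi P_1.\tag{15}$$
Let $\bar\pi$ be a limit point of $\pi$. By Lemma A.1,
$$Y'(u)=(1-\bar\pi)z_0+\bar\pi z_1\qquad\text{for some }z_i\in F_i(Y(u)).$$
In case (iv), this says that $\bar\pi\in J$.

In case (iii), suppose that $\bar\pi>0$. Then $\Lambda^{-1}\ln(\varepsilon Z_1)$ and $\Lambda^{-1}\ln Z$ have the same limit, so $m_1(W(a))=a-1$. Likewise, $\bar\pi<1$ implies $m_0(W(a))=a$. For every value of $\bar\pi$, it follows that
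$$\langle p(a),W(a)\rangle=(1-\bar\pi)a+\bar\pi(a-1)=a-\bar\pi.$$
Thus $\bar\pi=\lambda(a)$, which proves (4). $\square$

**Remark 2.6.** The last identity explains why (iii) needs no uniqueness assumption. When both groups contribute, their rescaled margins differ by exactly one, and this difference determines their shares. It vanishes relative to $\ln T$ when $a=\infty$, where the interval $J$ appears instead.

Theorem 1.3 is proved in Appendix C.

*Proof of Corollary 1.5.* By extracting subsequences, it suffices to consider sequences as in Theorem 1.2. Since $c\ge0$, we have $V\equiv w_{\rm maj}$. Put $a_c=1/(1-c)$ if $c<1$, and $a_c=\infty$ otherwise.

For finite $a\in[1,a_c]$ we have $ac+1\ge a$. The ray through $w_{\rm maj}$ therefore solves the flow up to that level, and $W(a)=aw_{\rm maj}$. If $c\ge1$, then also $w_*=w_{\rm maj}$. So for all $a\le a_c$, (3) gives $\mathcal E_1=T^{-c+o(1)}$, which is the claimed formula in this range.

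Now let $c<1$ and $a>a_c$. The set $\partial M(W(a_c))$ contains $p_{\rm maj}$ and a point $z_1\in F_1(w_{\rm maj})$, and
$$\langle p_{\rm maj},z_1-p_{\rm maj}\rangle=\gamma_{\rm maj}^2(c-1)<0.$$
Hence $\gamma\le|p(a_c)|<\gamma_{\rm maj}$. By (11), $\limsup|P(w_t)|\le|p(a_c)|$, also when $a=\infty$. On the other hand, (15) gives $|P|\ge\gamma_{\rm maj}-2R\pi$. Therefore
$$\liminf\pi\ge\frac{\gamma_{\rm maj}-|p(a_c)|}{2R}>0.$$
By (11) and (15), $\varepsilon T\mathcal E_1$ is eventually between two positive constants that do not depend on the sequence. This gives both claims. $\square$

*Proof of Corollary 1.6.* The hulls are $K_0=[\alpha,\beta_0]\cdot(1,1)$ and $K_1=[\alpha,\beta_1]\cdot(1,-1)$ for some $\beta_0,\beta_1$. So $p_*=(\alpha,0)$, $J=\{1/2\}$, $w_{\rm maj}=(1,1)/(2\alpha)$ and $c=0$.

The set $\partial M(w_{\rm maj})$ contains $p_*$. Since $|p|$ is nonincreasing, $p(a)=p_*$ for all $a\ge1$. Thus $W(a)=w_{\rm maj}+(a-1)w_*$ and $\lambda(a)=1/2$. Parts (iii) and (iv) give $\varepsilon_iT\mathcal E_i\to1/(2\alpha^2)$ for every $a\in(1,\infty]$, and $T=2ht$. $\square$

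## 3 Generalization Gap

Consider a test distribution that weights the two groups equally. Its loss is $L_{\rm bal}=(L_0+L_1)/2$.

In cases (i) and (ii), we have $m_0(\hat w)\ge1$ and $|L_1-H|\le\ln2$. Hence
$$L_{\rm bal}(w_t)/\ln T\to H(\hat w)/2.$$
When $c<0$, the test loss therefore grows like $\ln T$ in case (i), while the training error tends to zero.

In cases (iii) and (iv), both margins diverge, so $L_i\sim\mathcal E_i$. At the continuity points in (iii), this gives $\varepsilon TL_{\rm bal}(w_t)\to\kappa_1(a)/2$. Under the hypotheses of Corollary 1.6,
$$L_{\rm bal}(w_t)=\frac{1+o(1)}{8\alpha^2\varepsilon(1-\varepsilon)ht}.$$
For $\alpha=1$ this is the expression obtained by Lompo and Kenfack, now with a range of validity that is uniform in $\varepsilon$.

## 4 Examples

In each example, $y$ is a uniform sign independent of $z$, and $\mathbf x=yz$. The distribution is symmetric, $y=\operatorname{sign}(\mathbf r)$, and $\mathbf r\mathbf s$ is positive on the majority and negative on the minority.

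**Example 4.1 (The constants change during training).** Let $\mu_0$ be the point mass at $(1,1)$, and let $\mu_1$ have support $\{(2,-2),(3/4,-1/4)\}$. Then $c=0$ and $W(1)=(1/2,1/2)$.

At first the minimum in $M$ is attained by $(1,1)$ and $(2,-2)$, which gives $p=(6,2)/5$ and $\lambda=1/5$. The third point has margin $1/4+(a-1)/2$, which equals $a-1$ at $a=3/2$. From then on, $p=p_*=(10,-2)/13$ and $\lambda=12/13$. Hence
$$(\kappa_0(a),\kappa_1(a))=\begin{cases}(1/2,\ 1/8),&1<a<3/2,\\(1/8,\ 3/2),&a>3/2.\end{cases}$$
The second pair is also the fixed-$\varepsilon$ limit. That limit overestimates the minority error by a factor of $12$ for all $1<a<3/2$.

**Example 4.2 (The majority error stalls).** Let $\mu_0$ and $\mu_1$ be the point masses at $(1,2)$ and $(1,-2)$. For $\tau<3/16$, we have $V(\tau)=(1,2)/5+\tau(8,-4)/5$. Part (ii) gives $\mathcal E_1\to1$ and $\mathcal E_0\sim3\varepsilon/5$ for all $0<\tau<3/16$. The majority error thus exceeds the order $1/T$ by a factor of order $\ln T$, and the logarithm in the error bound (7) cannot be removed.

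**Example 4.3 (The minority is faster).** For point masses at $(1,1)$ and $(5,-1)$, we have $c=2$. By Corollary 1.5, $\mathcal E_1=T^{-2+o(1)}$, uniformly in $\varepsilon$.

Example 4.3 shows that Theorem 1.1 of Lompo and Kenfack does not hold as stated. Without boundedness, even its upper bound can fail.

**Proposition 4.4.** *For any initialization and any constant step size, there is a planar distribution of the above form, with a positive margin, finite moments of all orders and a fixed $\varepsilon<1/2$, such that $\limsup_tt\,\mathcal E_1(w_t)=\infty$.*

The construction is in Appendix D.

# Appendix

## A Asymptotic Behavior of the Group Integrals

**Lemma A.1.** *As $S\to\infty$, uniformly for $x$ in bounded sets,*
$$-S^{-1}\ln Z_i(Sx)\to m_i(x),\qquad-S^{-1}\ln\mathcal E_i(Sx)\to m_i(x)_+.$$
*If also $x_S\to x$, every limit point of $P_i(Sx_S)$ lies in $F_i(x)$.*

*Proof.* Fix $\delta>0$. Cover the support of $\mu_i$ by finitely many balls of radius $\delta/2$ centered in it. Each has positive mass, so every ball of radius $\delta$ centered in the support has mass at least some $\rho_\delta>0$.

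The minimum $m_i(x)$ is attained on the support. Thus, for any positive decreasing function $\varphi$,
$$\rho_\delta\,\varphi\big(Sm_i(x)+S\delta|x|\big)\le\mathbb E_{\mu_i}\varphi(S\langle x,z\rangle)\le\varphi(Sm_i(x)).$$
Apply this to $\varphi(u)=e^{-u}$ and to $\varphi(u)=\sigma(-u)\in[e^{-u_+}/2,e^{-u_+}]$. Letting $S\to\infty$ and then $\delta\to0$ gives the two limits.

The function $-\ln Z_i$ is concave and vanishes at $0$. Hence $\langle P_i(Sx_S),x_S\rangle\le-S^{-1}\ln Z_i(Sx_S)\to m_i(x)$. Since $P_i\in K_i$, the last claim follows. $\square$

## B Convergence to a Subgradient Flow

We use the following facts (Brézis, 1973, Chapter III). Let $f$ be a proper closed convex function on $\mathbb R^d$, with $\partial f(x^0)\ne\emptyset$.

- There is a unique Lipschitz curve $Y$ starting at $x^0$ with $Y'\in-\partial f(Y)$ almost everywhere. The distance between two solutions is nonincreasing.
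- The right derivative $Y'(u)$ exists everywhere, is the point of least norm in $-\partial f(Y(u))$, and has nonincreasing norm.
- For $u\le u'$, we have $f(Y(u))-f(Y(u'))=\int_u^{u'}|Y'|^2$.

If $f$ attains its minimum, then $Y$ converges to a minimizer (Bruck, 1975).

**Lemma B.1.** *Consider a sequence of uniformly bounded arrays $(u_k,x_k,v_k)_{j\le k\le t}$, with $u_k$ increasing and $x_{k+1}=x_k+(u_{k+1}-u_k)v_k$. Suppose that $\max_k(u_{k+1}-u_k)\to0$, $u_j\to u^-$, $u_t\to u^+>u^-$ and $x_j\to x^0$. Suppose that along any subsequence, and for any choices of indices $k\le l$:*

*(a) if $(x_k,v_k)\to(x,v)$, then $-v\in\partial f(x)$;*

*(b) $|v_l|\le|v_k|+o(1)$;*

*(c) if $(x_k,x_l)\to(x,x')$, then $\sum_{k\le n<l}(u_{n+1}-u_n)|v_n|^2\to f(x)-f(x')$.*

*Let $Y$ be the flow of $f$ with $Y(u^-)=x^0$. Then $u_k\to u$ implies $x_k\to Y(u)$. If $u>u^-$, it also implies $\limsup|v_k|\le\lim_{u'\uparrow u}|Y'(u')|$. If in addition $|Y'|$ is continuous at $u$, then $v_k\to Y'(u)$.*

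*Proof.* By (a), $\partial f(x^0)\neq\emptyset$, so $Y$ is defined.

**Step 1: Positions.** The linear interpolations of the arrays are uniformly Lipschitz. By the Arzelà–Ascoli theorem, it suffices to identify an arbitrary subsequential uniform limit $X$.

Let $X$ be differentiable at $u\in(u^-,u^+)$, and fix $\delta>0$. There is $\rho>0$ such that, eventually, every $v_k$ with $|u_k-u|\le\rho$ lies within $\delta$ of $-\partial f(X(u))$. Otherwise a convergent subsequence would contradict (a).

The closed $\delta$-neighborhood of $-\partial f(X(u))$ is convex. It therefore contains the difference quotients of $X$ near $u$, and hence $X'(u)$. As $\delta$ is arbitrary, $X'\in-\partial f(X)$ almost everywhere. By uniqueness, $X=Y$.

**Step 2: Velocities.** Let $u_k\to u>u^-$, and let $0<\rho<u-u^-$. By (b) and (c),
$$\rho\limsup|v_k|^2\le f(Y(u-\rho))-f(Y(u))=\int_{u-\rho}^u|Y'|^2.$$
Divide by $\rho$ and let $\rho\to0$ to obtain the stated bound. If $|Y'|$ is continuous at $u$, every limit point of $v_k$ has norm at most $|Y'(u)|$. By (a), it lies in $-\partial f(Y(u))$, whose unique point of least norm is $Y'(u)$. $\square$

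## C Characterization of the Inverse-Proportion Law

*Proof of Theorem 1.3.* If $J=\{\lambda\}$, Theorem 1.2(iv) gives $\varepsilon_0T\mathcal E_0\to(1-\lambda)/\gamma^2$ and $\varepsilon_1T\mathcal E_1\to\lambda/\gamma^2$. Thus (A) holds when $0<\lambda<1$ and fails when $\lambda\in\{0,1\}$.

It remains to refute (A) when $J=[\lambda^-,\lambda^+]$ with $\lambda^-<\lambda^+$. The argument draws on the entropy projections of Csiszár (1975) and the dual viewpoint of Ji and Telgarsky (2021).

**Step 1: Choice of the laws.** Write $p_*=(1-\lambda^\pm)z_0^\pm+\lambda^\pm z_1^\pm$ with $z_i^\pm\in K_i$. Take any law $\mu_i$ with hull $K_i$ that has atoms at $z_i^-$ and $z_i^+$.

Fix $\varepsilon$, and let $\mu$ be the joint law of $(z,i)$ on the compact set $(K_0\times\{0\})\cup(K_1\times\{1\})$. With $Z$ and $P$ as in case (iv), define
$$q^\pm=(1-\lambda^\pm)\delta_{(z_0^\pm,0)}+\lambda^\pm\delta_{(z_1^\pm,1)},\qquad dq_t=\frac{e^{-\langle w_t,z\rangle}}{Z(w_t)}\,d\mu.$$
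The mean of $z$ under $q_t$ is $P(w_t)$, which tends to $p_*$. Put $D_t=\langle w_t,P(w_t)-p_*\rangle$. Expanding the relative entropies gives
$$\mathrm{KL}(q^\pm\|\mu)=\mathrm{KL}(q^\pm\|q_t)+\mathrm{KL}(q_t\|\mu)+D_t.\tag{16}$$

**Step 2: The upper limit of $D_t$ is nonnegative.** Put $\zeta_t=\eta_tZ(w_t)$, so that $\zeta_t\sim\eta_t/(\gamma^2T_t)$. Let $\xi_t=w_t-p_*\sum_{k<t}\zeta_k$. Then $\zeta_t\to0$, $\sum_t\zeta_t=\infty$ and $|\xi_t|=O(\ln T_t)$. By (12) with $k=t$,
$$|\xi_{t+1}|^2-|\xi_t|^2=2\zeta_t\big(\langle\xi_t,P(w_t)-p_*\rangle+o(1)\big)\le2\zeta_t(D_t+o(1)).$$
The inequality uses $\langle p_*,P-p_*\rangle\ge0$. If $\limsup D_t$ were negative, $|\xi_t|^2$ would eventually be negative.

**Step 3: The limiting share depends on $\varepsilon$.** Choose a subsequence along which $\liminf D_t\ge0$ and $q_t$ converges weakly to some $q$. The measure $q$ has mean $p_*$. By (15), its minority mass $\pi(\varepsilon)$ is a limit point of $\gamma^2\varepsilon T_t\mathcal E_1(w_t)$.

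Relative entropy is jointly lower semicontinuous under weak convergence (Dupuis and Ellis, 1997, Lemma 1.4.3). So (16) yields
$$\mathrm{KL}(q^\pm\|q)+\mathrm{KL}(q\|\mu)\le\mathrm{KL}(q^\pm\|\mu)<\infty.$$
In particular, $q$ charges the atoms of $q^+$. For small $\delta>0$, the measure $(1+\delta)q-\delta q^+$ is then a probability measure with mean $p_*$. Its minority mass belongs to $J$, so $(1+\delta)\pi(\varepsilon)-\delta\lambda^+\ge\lambda^-$. Hence $\pi(\varepsilon)>\lambda^-$.

On the other hand, passing to the marginals on the group index gives
$$\pi(\varepsilon)\Lambda-\ln2\le\mathrm{KL}(q\|\mu)\le\mathrm{KL}(q^-\|\mu)\le\lambda^-\Lambda+C.$$
Thus $\lambda^-<\pi(\varepsilon)\le\lambda^-+C/\Lambda$ for every $\varepsilon$. No constant $\gamma^2\kappa_1$ satisfies all these inequalities, so (A) fails. $\square$

## D Failure of the Law for Unbounded Features

*Proof of Proposition 4.4.* Let $z_0=(1,1)$ and $z_k=(2,-4^k)$ for $k\ge1$. The direction $(1,0)$ has margin at least $1$ on all these points.

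The max-margin classifier of $\{z_0\}$ is $(1,1)/2$. For $k\ge1$, that of $\{z_0,\dots,z_k\}$ is $(4^k+1,\,1)/(4^k+2)$. Indeed, this vector is a positive combination of $z_0$ and $z_k$, has margin $1$ on both, and has a larger margin on the other points. In every case, the classifier has a negative margin on $z_{k+1}$.

We define $Q_0=\delta_{z_0}$ and $Q_k=(1-\rho_k)Q_{k-1}+\rho_k\delta_{z_k}$, choosing $\rho_k>0$ inductively. Apply Theorem 1.2(ii) with majority $Q_{k-1}$ and minority $\delta_{z_k}$, at a time $\tau>0$ small enough that $\langle V(\tau),z_k\rangle<0$. For all sufficiently small $\rho_k$, it provides a step $t_k\ge k$ at which gradient descent on $Q_k$ satisfies
$$\rho_kT_{t_k}\,\sigma(-\langle w_{t_k},z_k\rangle)>k,\tag{17}$$
because the left side is equivalent to $\tau\ln(1/\rho_k)$.

Replacing $Q_k$ by another law $Q$ changes the gradient uniformly by at most $\int|z|\,d|Q-Q_k|$, and the gradient for $Q_k$ is Lipschitz. Since $t_k$ is finite, there is $\delta_k>0$ such that (17) remains true for gradient descent on $Q$ whenever this integral is at most $\delta_k$.

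When choosing $\rho_l$, we may also require that $\rho_l\le e^{-4^l}$ and that
$$\int|z|\,d|Q_l-Q_{l-1}|\le2^{-l}\delta_k\qquad\text{for all }k<l.$$
The laws $Q_l$ then converge to a law $Q$ with finite moments of all orders, for which (17) holds for every $k$.

Take $\{z_0\}$ as the majority and $\{z_k:k\ge1\}$ as the minority. Then $\varepsilon\le\sum_k\rho_k<1/2$ and $Q(\{z_k\})\ge\rho_k/2$. By (17), $\varepsilon T_{t_k}\mathcal E_1(w_{t_k})>k/2$ for every $k$, which proves the claim. $\square$
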